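\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Orth}{\operatorname{Orth}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}

\title{MuonGS at the Threshold: Global Convergence on Generic Normalized Two-Layer Networks under Gradient Noise}
\author{Claude}
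\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MuonGS discards the radial part of the Muon update. This limits the weight norm to $O(\sqrt t)$ and keeps the accumulated effective learning rate of order at least $\sqrt T$. Accumulation is known to be necessary for exploration. Whether it is sufficient, and which rate of norm growth is best, have been open. We answer both questions in the limit of long training for weight-normalized two-layer networks. We assume generic smooth $2$-homogeneous neurons, a smooth convex loss of $n$ outputs, and gradient noise that is symmetric, bounded and nondegenerate. Let the weight norm grow like $t^a$ at a constant nominal learning rate. If $0<a\le1/2$ and the width is at least $n+1$, the loss converges almost surely to the optimum over networks of all widths. This holds for every initialization, learning rate and momentum coefficient, however small the noise. If $1/2<a\le1$ and the noise is large enough to cancel the gradient, the value of each suboptimal local minimum is the limiting loss with positive probability. Such minima can exist at every width.

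We prove that MuonGS has exponent exactly $1/2$, so it converges globally in this setting. When the convex loss has no critical point, as with the logistic loss, the excess loss for $a\le1/2$ is $O(t^{-a}\log t)$ and is not $O(t^{-a})$. Square-root growth is then the most accurate of the rates that guarantee global convergence. The proof shows that noise moves mass among duplicate neurons until one of them is nearly zero and can learn a new feature.
\end{abstract}

\section{Introduction}

Most optimizers used for language model pretraining restrain the weight norm, through weight decay \citep{loshchilov2019,liu2025} or through an explicit constraint \citep{wen2026}. In a normalized network the norm $r_t=\|W_t\|_F$ does not affect the loss. It matters because it sets the \emph{effective learning rate} $\gamma_t=\eta/r_t$.

\citet{glentis2026} proposed to compare norm controls for Muon \citep{jordan2024} through the accumulation $C_T=\sum_{t<T}\gamma_t$. They showed that the weights cannot move far during $[T,2T]$ unless $C_{2T}-C_T$ is large. They also noted that any growth $r_t=O(t^a)$ with $a<1$ makes this increment diverge. Their optimizer MuonGS has $r_t=O(\sqrt t)$, and in their experiments it outperforms fixed-norm Muon at long horizons. Their theory gives a necessary condition for exploration and a stationarity bound. It does not single out $a=1/2$, and they leave the best growth rate open.

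A demanding test of exploration is whether training eventually leaves every suboptimal local minimum. \emph{How fast may the weight norm grow if training is to reach the global optimum?}

For a general nonconvex loss one expects no polynomial rate to pass this test. Under gradient noise $\gamma_t$ acts as a temperature, and crossing barriers requires logarithmic cooling \citep{hajek1988,gelfand1991}. Two-layer networks have more structure. At a suboptimal local minimum of a wide enough network, several neurons carry the same feature, and the loss does not depend on how they share their mass. Noise moves the shares by a distance of order $(C^{(2)}_{2T}-C^{(2)}_T)^{1/2}$ during $[T,2T]$, where
\begin{equation}\label{eq:cs}
C^{(2)}_T=\sum_{t<T}\gamma_t^2,
\qquad
C^{(2)}_{2T}-C^{(2)}_T\ge\frac{(C_{2T}-C_T)^2}{T}.
\end{equation}
The inequality is Cauchy--Schwarz. Accumulation of order $\sqrt T$ is thus just enough to move the shares by a constant in every such window. A neuron whose share reaches zero is then free to learn something else.

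{\bf Our contribution.} We turn this picture into a sharp threshold. All results concern weight-normalized two-layer networks with generic smooth neurons, a smooth convex loss of $n$ outputs, and symmetric, bounded, nondegenerate gradient noise. They allow any momentum coefficient in $[0,1)$ and use exact orthogonalization.
\begin{itemize}[leftmargin=*]
\item Norm growth $t^a$ with $0<a\le1/2$ is sufficient. At any width $m\ge n+1$, the loss converges almost surely to the infinite-width optimum from every initialization (Theorem~\ref{thm:main}(i)).
\item Faster growth is not sufficient. For $1/2<a\le1$, and noise that can cancel the gradient, each suboptimal local minimum value is the limit with positive probability (Theorem~\ref{thm:main}(ii)). In particular, polynomially growing accumulation does not guarantee exploration.
\item MuonGS has exponent exactly $1/2$ and converges globally at width $m\ge n+1$ (Theorem~\ref{thm:gs}). For convex losses without critical points, this exponent has the best asymptotic accuracy in the globally convergent range (Proposition~\ref{prop:rate}).
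\end{itemize}
These are asymptotic statements, and their constants depend on the network and the data.

\section{Related Works}

\textbf{Norm Control and Effective Learning Rates.} Removing the radial part of an update goes back to AdamP \citep{heo2021}. \citet{arora2019} and \citet{li2022robust} proved stationarity rates for gradient methods on scale-invariant losses, without and with weight decay. Recent studies attribute much of the effect of weight decay and Hyperball to the effective learning rates they induce \citep{liu2026,xiao2026}. \citet{xie2026} compares noisy Muon with momentum SGD near optima. On smooth homogeneous networks, \citet{gronich2026} relate the limiting directions of Muon to KKT points of a margin problem. These results do not distinguish a global optimum from other stationary points.

\textbf{Global Convergence of Two-Layer Networks.} Mean-field analyses obtain global optimality as the width tends to infinity \citep{mei2018,chizat2018,chizat2020}, in some cases with an explicit mechanism that creates new neurons \citep{wei2019,rotskoff2019}. \citet{chizat2022} obtains exact convergence with finitely many neurons under nondegeneracy conditions similar to ours, from an initialization that covers the space of neurons finely. At widths comparable to $n$, it is known that local minima with a zero neuron are global \citep{haeffele2017} and that there are no spurious valleys \citep{venturi2019}. These landscape results show that a way down exists. They do not show that an optimizer takes it.

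\textbf{Diffusion along Minima.} Duplicating a neuron produces a continuum of critical points that can contain both local minima and saddles \citep{fukumizu2000}. The idea that random fluctuations carry training from the stable part to the unstable part appears in \citet{wei2008}. Diffusion along a smooth manifold of minima on the time scale $\sum\gamma_t^2$ was analyzed by \citet{katzenberger1991} and \citet{li2022zero}, and we borrow their projection onto the manifold. We also use the Poisson-equation method for correlated noise \citep{benveniste1990} and the strategy of \citet{pemantle1990} for avoiding unstable points. Our main technical step follows the diffusion to the boundary where a neuron vanishes. The loss is not twice differentiable there, so the smooth theory does not apply.

\section{Global Convergence Via Slow Norm Growth}

Section~\ref{sec:setting} specifies the networks, the noise and the norm controls. Section~\ref{sec:threshold} states the threshold and outlines its proof. Complete proofs are in Appendix~\ref{app:proof}.

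\subsection{Networks, noise and growth exponents}\label{sec:setting}

Write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean or Frobenius norm and inner product. Let $m,d\ge2$. A weight matrix $W\in\R^{m\times d}$ has direction $w=W/|W|$, and the rows $w^1,\dots,w^m$ of $w$ are the neurons. A smooth map $\phi:S^{d-1}\to\R^n$ lists the outputs of a unit neuron on the training set. Smooth always means $C^\infty$. Extend $\phi$ by $\Phi(v)=|v|^2\phi(v/|v|)$ and $\Phi(0)=0$. For a smooth convex $R:\R^n\to\R$, the loss is
\begin{equation}\label{eq:loss}
F(W)=f(w)=R(y(w)),\qquad y(w)=\sum_{j=1}^m\Phi(w^j).
\end{equation}
This is the $2$-homogeneous model of \citet{chizat2020} with normalized weights. A row may contain both the input and the output weights of its neuron. The optimum over all widths is
\[
f^*=\min\{R(y):y\in\operatorname{conv}\phi(S^{d-1})\}.
\]

The sphere gradient $G(w)=\grad f(w)$ is Lipschitz. To describe it, put
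\[
\nu=\nabla R(y(w)),\qquad \lambda=\ip{\nu}{y(w)},\qquad V_w(\theta)=\ip{\nu}{\phi(\theta)},\qquad \Psi_w(v)=\ip{\nu}{\Phi(v)}-\lambda|v|^2.
\]
Row $j$ of $G(w)$ is $\nabla\Psi_w(w^j)$. Hence $w$ is stationary exactly when the direction of each nonzero row is a critical point of $V_w$ with value $\lambda$. By convexity, $f(w)>f^*$ exactly when $\min V_w<\lambda$, and in that case $\nu\ne0$.

Let $\theta_1,\dots,\theta_k$ be the distinct directions of the nonzero rows. Let $\pi_i$ be the total squared norm of the rows with direction $\theta_i$. The \emph{merged network} has the $k$ rows $\sqrt{\pi_i}\,\theta_i$ and the same output as $w$.

\begin{assumption}[Nondegeneracy]\label{as:generic}
At every stationary point $w$ with $\nu\ne0$, the merged network is a nondegenerate critical point of the width-$k$ loss. Moreover, $\theta_1,\dots,\theta_k$ are the only critical points of $V_w$ with value $\lambda$, and they are nondegenerate.
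\end{assumption}

A critical point is nondegenerate if its Hessian on the relevant sphere is invertible. The assumption permits saddles and suboptimal local minima. It holds after an arbitrarily small random perturbation of the neuron.

\begin{proposition}[Genericity]\label{prop:generic}
Fix $m$, $R$ and a smooth $\phi_0$. For Lebesgue-almost every polynomial map $\phi_1:\R^d\to\R^n$ of degree at most $3m+2$, Assumption~\ref{as:generic} holds for $\phi=\phi_0+\phi_1$.
\end{proposition}

Since $\nabla F(W)=G(w)/|W|$, we let the noise scale with the norm in the same way.

\begin{assumption}[Noise]\label{as:noise}
The stochastic gradient at step $t$ is $(G(w_t)+S(w_t)\varepsilon_t)/r_t$. The matrices $\varepsilon_t$ are i.i.d.\ with a smooth, even, compactly supported density that is positive at $0$. The linear map $S(w)$ on $\R^{m\times d}$ is invertible and depends smoothly on $w$.
\end{assumption}

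The noise may be anisotropic, state dependent and arbitrarily small. We call it \emph{strong} if it can cancel the gradient, that is, if the density is positive at $-S(w)^{-1}G(w)$ for every $w$.

Let $\Orth$ replace the nonzero singular values of a matrix by one. Fix $\eta>0$, $\beta\in[0,1)$, $W_0\ne0$ and $U_0=0$, and consider
\begin{equation}\label{eq:update}
\begin{gathered}
U_{t+1}=\beta U_t+\frac{G(w_t)+S(w_t)\varepsilon_t}{r_t},\qquad O_t=\Orth(U_{t+1}),\\
W_{t+1}=r_{t+1}\,\frac{W_t-\eta D_t}{|W_t-\eta D_t|}.
\end{gathered}
\end{equation}
Here $D_t$ is either $O_t$ or its tangential part $\widetilde O_t=O_t-\ip{w_t}{O_t}w_t$. A \emph{norm control} is a rule that chooses $r_{t+1}>0$ from the history through step $t$. It has \emph{growth exponent} $a$ if, for an almost surely finite $\Gamma$ and all $t$,
\begin{equation}\label{eq:growth}
\Gamma^{-1}(t+1)^a\le r_t\le\Gamma(t+1)^a,\qquad |r_{t+1}-r_t|\le\Gamma.
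\end{equation}
The prescribed radius $r_t=r_0(t+1)^a$ is an example for each $a\in(0,1]$.

\subsection{The square-root threshold}\label{sec:threshold}

\begin{theorem}[Threshold for global convergence]\label{thm:main}
Let Assumptions~\ref{as:generic} and~\ref{as:noise} hold. Run \eqref{eq:update} with growth exponent $a$ and any $\eta>0$, $\beta\in[0,1)$ and $W_0\ne0$.
\begin{enumerate}[label=(\roman*)]
\item If $0<a\le1/2$ and $m\ge n+1$, then $F(W_t)\to f^*$ almost surely.
\item Suppose $1/2<a\le1$, $\Gamma$ is deterministic and the noise is strong. If $f$ has a local minimum with value $\ell>f^*$, then $F(W_t)\to\ell$ with positive probability.
\end{enumerate}
There are $\phi$ and $R$ for which, at every width, Assumption~\ref{as:generic} holds and a local minimum as in (ii) exists.
\end{theorem}

For $a<1$ we have $C_{2T}-C_T\asymp T^{1-a}$. Among power laws, the theorem therefore identifies $C_{2T}-C_T=\Omega(\sqrt T)$ as the exact amount of accumulation that guarantees global convergence. Below that level, no finite width restores the guarantee.

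The proof of (i) shows that training cannot settle at a suboptimal stationary point. Such a point uses at most $n$ directions, so some neuron is zero or two neurons are duplicates. A neuron of size $O(\sqrt{\gamma_t})$ is within reach of the noise. With probability bounded below, it is pushed toward a better feature and the loss drops.

Among duplicates, the shares perform a random walk. The difficulty is to show that this walk comes within $O(\sqrt{\gamma_t})$ of zero. A neuron lives in $\R^d$, where a random walk typically misses small balls, and the third derivatives of the loss blow up as the neuron shrinks. Homogeneity supplies the cancellation we need: the leading singular force has no component along the neuron. Its size then behaves like a one-dimensional walk down to the required scale. For $a>1/2$ the same walk has finite total variance, which gives (ii).

\section{MuonGS for Two-Layer Networks}

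Theorem~\ref{thm:main} leaves a range of admissible exponents. We compare their accuracy and then locate MuonGS in the range.

\subsection{Accuracy below the threshold}

\begin{proposition}[Asymptotic accuracy]\label{prop:rate}
In the setting of Theorem~\ref{thm:main}(i), suppose $\nabla R$ does not vanish on $\operatorname{conv}\phi(S^{d-1})$. Then almost surely
\[
F(W_t)-f^*=O(t^{-a}\log t),\qquad \limsup_{t\to\infty}\,t^a\bigl(F(W_t)-f^*\bigr)=\infty.
\]
\end{proposition}

The logistic, exponential and cross-entropy losses satisfy the extra condition. For them, growth slower than $\sqrt t$ leaves larger fluctuations around the optimum.

\subsection{Norm growth and global convergence of MuonGS}

MuonGS is the update $W_{t+1}=W_t-\eta\widetilde O_t$, which is \eqref{eq:update} with $D_t=\widetilde O_t$ and no rescaling.

\begin{theorem}[Global convergence of MuonGS]\label{thm:gs}
Under Assumption~\ref{as:noise}, MuonGS with any $\eta>0$, $\beta\in[0,1)$ and $W_0\ne0$ has growth exponent $1/2$. If also Assumption~\ref{as:generic} holds and $m\ge n+1$, then $F(W_t)\to f^*$ almost surely. If in addition $\nabla R$ does not vanish on $\operatorname{conv}\phi(S^{d-1})$, then $F(W_t)-f^*=O(t^{-1/2}\log t)$ almost surely.
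\end{theorem}

As an application, absorb binary labels into $\phi$, so that $\min_iy_i(w)$ is the normalized margin. Take $R(y)=\kappa^{-1}\log\sum_ie^{-\kappa y_i}$ with $\kappa>0$, for which $0\le R(y)+\min_iy_i\le\kappa^{-1}\log n$. Under both assumptions, MuonGS with $n+1$ neurons almost surely satisfies
\[
\liminf_{t\to\infty}\ \min_iy_i(w_t)\ \ge\ \max_{y\in\operatorname{conv}\phi(S^{d-1})}\min_iy_i-\frac{\log n}{\kappa}.
\]
The maximum on the right is the best margin over all widths. Table~\ref{tab:orders} collects the regimes.

\begin{table}[htbp]
\centering\small
\caption{Norm growth $t^a$ at a constant learning rate, under the hypotheses of Theorem~\ref{thm:main} and Proposition~\ref{prop:rate}.}\label{tab:orders}
\begin{tabular}{lcccc}
\toprule
Exponent & $C_{2T}-C_T$ & $\sum_t\gamma_t^2$ & Global convergence & Excess loss\\
\midrule
$0<a<1/2$ & $\Theta(T^{1-a})$ & infinite & almost sure & $O(t^{-a}\log t)$\\
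$a=1/2$ (MuonGS) & $\Theta(\sqrt T)$ & infinite & almost sure & $O(t^{-1/2}\log t)$\\
$1/2<a\le1$ & $\Theta(T^{1-a})$ & finite & can fail & need not vanish\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For generic normalized two-layer networks under symmetric nondegenerate noise, square-root growth is the fastest power-law growth of the weight norm that guarantees global convergence. MuonGS produces this growth at every constant learning rate. Its accumulation bound $C_{2T}-C_T=\Omega(\sqrt T)$ matters here because, by \eqref{eq:cs}, it keeps redundant neurons moving until they can be reused.

The results have limits. We give no dimension-dependent bound on the time needed to reach the optimum, so the best exponent for a given finite budget remains open. Unperturbed ReLU-type neurons, exact neuron symmetries, and skewed or degenerate minibatch noise are not covered. We also do not determine the growth exponent of vanilla Muon under this noise model.

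\appendix

\section{Proofs and Examples}\label{app:proof}

We write $\Delta$ for a one-step increment, $\E_t$ and $\Prob_t$ for conditioning on the past at time $t$, and $P_w$ for the projection onto $w^\perp$. The positive constants $c,C$ may depend on the problem and on $\eta,\beta,\Gamma$, but not on time.

It suffices to treat deterministic $\Gamma$. Indeed, fix an integer $\Gamma$ for which $r_0$ obeys the bounds in \eqref{eq:growth}, and let $r_{t_1}$ be the first radius that violates \eqref{eq:growth}. From $t_1$ on, use $r_t=r_{t_1-1}((t+1)/t_1)^a$ instead. The modified rule satisfies \eqref{eq:growth} with a deterministic constant, and it agrees with the original when $t_1=\infty$. An almost sure conclusion for all modified rules therefore passes to the original.

\subsection{Proof of Proposition~\ref{prop:generic}}

\begin{proof}
Fix $k\le m$. Take as unknowns distinct $\theta_1,\dots,\theta_k$ and positive masses $\pi_i$ with sum one. Put $y=\sum_i\pi_i\phi(\theta_i)$, $\nu=\nabla R(y)$ and $V=\ip\nu\phi$, and restrict to the open set where $\nu\ne0$. The merged network is stationary exactly when
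\begin{equation}\label{eq:system}
\grad V(\theta_i)=0\quad(1\le i\le k),\qquad V(\theta_i)-V(\theta_1)=0\quad(2\le i\le k).
\end{equation}
Up to factors $\pi_i$, the left sides are the derivatives of the width-$k$ loss in the coordinates $(\theta,\pi)$. So a transverse solution of this square system is a nondegenerate critical point.

Consider also two enlarged systems. The first adds a new point $\theta_0$ with $\grad V(\theta_0)=0$ and $V(\theta_0)=V(\theta_1)$. The second adds a unit tangent vector $v$ at $\theta_1$ with $\operatorname{Hess}V(\theta_1)v=0$. Each has one more equation than unknowns.

Polynomials $\psi$ of degree at most $3m+2$ realize arbitrary $2$-jets at any $m+1$ distinct points. To isolate one point, multiply a quadratic by the cubes of affine functions that vanish at the other points and not at this one. After subtracting a constant we may assume $\sum_i\pi_i\psi(\theta_i)=0$. Adding $\psi\nu/|\nu|^2$ to $\phi_1$ then leaves $y$ and $\nu$ unchanged and adds $\psi$ to $V$. Hence the derivative of each system with respect to $\phi_1$ is surjective.

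By the parametric transversality theorem, all three systems are transverse for almost every $\phi_1$. The two overdetermined systems then have no solutions. Intersecting over $k\le m$ gives Assumption~\ref{as:generic}.
\end{proof}

\subsection{Removing the momentum}

\begin{lemma}\label{lem:reduce}
Assume Assumption~\ref{as:noise} and \eqref{eq:growth} with $0<a\le1$. There are an integer $N$ and unit vectors $u_t$, determined by the first $Nt$ steps, such that $|u_t-w_s|\le C\gamma_s$ for $Nt\le s\le N(t+1)$ and
\begin{equation}\label{eq:sa}
u_{t+1}=u_t-\alpha_tP_{u_t}\bigl(h(u_t)+\xi_t\bigr)+O(\alpha_t^2),\qquad \alpha_t=N\gamma_{Nt}.
\end{equation}
Here $\E_t\xi_t=0$ and $|\xi_t|\le C$. The conditional covariance of $\xi_t$ is at least $cI$ whenever $t$ is large and $|G(u_t)|\le c$. The field $h$ satisfies
\begin{equation}\label{eq:h}
\ip{G(w)}{h(w)}\ge c|G(w)|^2,\qquad h(w)=A(w)G(w)+O(|G(w)|^2),
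\end{equation}
where $A(w)$ is symmetric, positive definite and smooth in $w$.
\end{lemma}

\begin{proof}
Put $M_t=r_tU_t$ and $M_t'=\beta M_t+G(w_t)+S(w_t)\varepsilon_t$. Since $r_t/r_s\le1+C(t-s)$ for $s\le t$, both are uniformly bounded. We have
\[
O_t=\Orth(M_t'),\qquad M_{t+1}=M_t'+O(\gamma_t),\qquad \Delta w_t=-\gamma_tP_{w_t}O_t+O(\gamma_t^2),\qquad \Delta\gamma_t=O(\gamma_t^2).
\]

\emph{Mean field.} The variable $\bar\varepsilon=\sum_{i\ge0}\beta^i\varepsilon_i$ has a smooth, even, compactly supported density that is positive at $0$. Define
\[
H(w,G)=\E\,\Orth\bigl(G/(1-\beta)+S(w)\bar\varepsilon\bigr),\qquad h(w)=H(w,G(w)).
\]
The map $\Orth$ is almost everywhere the gradient of the nuclear norm. So $H$ is smooth, $H(w,0)=0$, and $H(w,\cdot)$ is the gradient of a convex function. Let $A(w)$ be its derivative at $0$.

In any direction, the second derivative of the nuclear norm is a nonzero, nonnegative, homogeneous measure. It therefore gives positive mass to every ball around $0$, and $A(w)$ is positive definite. Taylor's theorem gives \eqref{eq:h} for small $G$. Monotonicity of $H(w,\cdot)$ along rays extends the first bound to bounded $G$.

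\emph{Corrector.} For frozen $w$, let $M^{(0)}=M$ and $M^{(i+1)}=\beta M^{(i)}+G(w)+S(w)\varepsilon_i$. Set
\[
v(w,M)=\sum_{i\ge1}\bigl(\E\,\Orth(M^{(i)})-h(w)\bigr).
\]
The $i$th term compares this chain with a stationary copy driven by the same noise. The two differ by $\beta^i$ times their initial difference. Averaging over the last noise replaces $\Orth$ by the smooth function $(w,X)\mapsto\E\,\Orth(X+S(w)\varepsilon)$. Hence, for bounded $M$, the $i$th term and its Lipschitz constant in $(w,M)$ are $O(\beta^i)$. So $v$ is bounded and Lipschitz.

By construction,
\[
\zeta_t=O_t+v(w_t,M_t')-v(w_t,M_t)-h(w_t)
\]
is a bounded martingale difference. Let $\hat w_t$ be the normalization of $w_t-\gamma_tP_{w_t}v(w_t,M_t)$. The estimates above give $\Delta\hat w_t=-\gamma_tP_{\hat w_t}(h(\hat w_t)+\zeta_t)+O(\gamma_t^2)$. Taking $u_t=\hat w_{Nt}$, with $\xi_t$ the block average of $\zeta$, proves \eqref{eq:sa}.

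\emph{Covariance.} Fix a unit matrix $e$. If $X$ is uniform on a centered ball of radius $\rho$, orthogonal invariance gives $\operatorname{Var}\ip{e}{\Orth(X)}=1/\max(m,d)$. On that ball $v(w,\cdot)$ varies by only $O(\rho)$. Fix a small $\rho$. If $|\beta M_s+G(w_s)|\le\rho$, then $M_s'$ has conditional density at least $c$ on the ball. So $\ip e{\zeta_s}$ has conditional variance at least $c$.

Take $N$ large. Suppose $G$ is small at the start of a late block. With probability at least $c$, the first $N-1$ noises of the block are so small that $|\beta M_s+G(w_s)|\le\rho$ at its last step. Martingale variances add, which proves the covariance bound.
\end{proof}

Unless stated otherwise, time now refers to the chain $u_t$. Put $g_t=t^{-a}$, so that $\alpha_t\asymp g_t$. Since $G$ is Lipschitz, $\Delta f=-\alpha_t\ip{G}{h+\xi_t}+O(\alpha_t^2)$ along this chain. Thus
\begin{equation}\label{eq:descent}
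\E_t\Delta f\le-c\alpha_t|G|^2+C\alpha_t^2,\qquad |\Delta f|\le C(\alpha_t|G|+\alpha_t^2).
\end{equation}

\begin{lemma}\label{lem:stationary}
Almost surely $f(u_t)$ converges and $G(u_t)\to0$. If $a\le1/2$, there is a constant $K_0$ such that almost surely $|G(u_t)|^2\le K_0g_t$ for infinitely many $t$. We call these times \emph{quiet}.
\end{lemma}

\begin{proof}
For each fixed set of zero rows, $f$ is smooth in the remaining nonzero rows. By Sard's theorem, the critical values of $f$ form a compact null set.

Let $I$ be a closed interval without critical values. For small $\kappa$ and large $t$, \eqref{eq:descent} and Hoeffding's lemma show that $\exp(\kappa f(u_s)/g_t)$, $s\ge t$, is a supermartingale while $f(u_s)\in I$. So an upcrossing of $I$ begins at time $t$ with probability at most $e^{-c/g_t}$. By Borel--Cantelli there are finitely many upcrossings. Every open interval contains such an $I$ with rational endpoints, so $f(u_t)$ converges.

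Suppose $|G(u_t)|\ge\rho$. Then $|G|\ge\rho/2$ for the next $\lfloor c_\rho/g_t\rfloor$ steps. By Azuma's inequality, $f$ drops by a fixed amount over those steps, except with probability $e^{-c'_\rho/g_t}$. Borel--Cantelli and the convergence of $f(u_t)$ give $G(u_t)\to0$.

Finally, for large $K_0$ we have $\E_t\Delta f\le-g_t^2$ at times that are not quiet. If $a\le1/2$, then $\sum g_t^2=\infty$, and the martingale part of $f(u_t)$ is $o(\sum_{s<t}g_s^2)$ almost surely. Having only finitely many quiet times would force $f(u_t)\to-\infty$.
\end{proof}

\subsection{The loss near duplicated neurons}

Fix a stationary point with $\nu\ne0$, value $\ell$, directions $\theta_i$ and masses $\pi_i$. Its \emph{class} $\cC$ is the compact set of width-$m$ networks with the same merged network. All points of $\cC$ are stationary and share the same $V$, $\Psi$ and $\lambda$.

The vectors $\phi(\theta_i)$ are affinely independent. Otherwise, varying the masses would give a curve of stationary merged networks, contrary to Assumption~\ref{as:generic}. These vectors lie in the hyperplane $\ip\nu\cdot=\lambda$, so
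\begin{equation}\label{eq:kn}
k\le n.
\end{equation}

A \emph{pattern} is a surjection $j\mapsto i(j)$ from rows to directions. Its fibers are called \emph{clusters}. Given a pattern, write $w^j=s_j\theta_{i(j)}+x_j$ with $x_j\perp\theta_{i(j)}$. For a small fixed $\omega>0$, define the following subsets of the sphere:
\[
\cM=\Bigl\{w:\ x_j=0\ \forall j,\ \ \sum_{i(j)=i}s_j^2=\pi_i\ \forall i\Bigr\},\qquad
\cK=\{w:\ |x_j|\le\omega s_j\ \forall j\}.
\]
Put $\delta=\dist(w,\cM)$. For $w\in\cK$ near $\cM$, the nearest point of $\cM$ is obtained by deleting the $x_j$ and rescaling the $s_j$ within each cluster. That point lies in $\cC$.

Define the smooth surrogate
\[
\tilde f(w)=R\Bigl(\sum_jQ_{i(j)}(w^j)\Bigr),\qquad Q_i(v)=\tfrac12\nabla^2\Phi(\theta_i)[v,v].
\]
By Euler's identities, the $2$-homogeneous map $\Phi-Q_i$ vanishes at $\theta_i$ together with its first two derivatives. Hence on $\cK$, with zero rows omitted from the sums,
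\begin{equation}\label{eq:surrogate}
|f-\tilde f|\le C\sum_j\frac{|x_j|^3}{s_j}\le C\omega\delta^2,\qquad
|G-\grad\tilde f|\le C\sum_j\frac{|x_j|^2}{s_j}\le C\omega\delta.
\end{equation}

\begin{lemma}\label{lem:geometry}
Under Assumption~\ref{as:generic}, the following hold for small $\omega$.
\begin{enumerate}[label=(\alph*)]
\item $\cM$ is a critical manifold of $\tilde f$. The Hessian has constant spectrum along $\cM$ and is invertible on the normal spaces. Call the pattern \emph{stable} if it is positive definite on them. For a stable pattern, $f-\ell\asymp|G|^2\asymp\delta^2$ on $\cK$ near $\cM$.
\item On a neighborhood $\cU$ of $\cC$, we have $\dist(w,\cC)\le C|G(w)|$ and $|f(w)-\ell|\le C|G(w)|^2$.
\item There is a smooth retraction $\Pi$ onto $\cM$ whose coordinates $z_j=s_j\circ\Pi$ satisfy $z_j=s_j+O(\delta)$. If $u_t\in\cK$ is near $\cM$ and has no zero row, then
\begin{equation}\label{eq:neutral}
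|\E_t\Delta z_j|\le C\Bigl(\alpha_t^2+\alpha_t\delta^2+\frac{\alpha_t\delta^3}{\min_ls_l^2}\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\tilde f$ is invariant under orthogonal mixing of the rows within each cluster. The manifold $\cM$ is the orbit of the merged network padded with zero rows. At that point the Hessian is block diagonal. One block is the Hessian of the merged network, which is invertible. Each zero row in cluster $i$ contributes the block $\nabla^2\Psi(\theta_i)$. This block annihilates $\theta_i$ and equals the invertible $\operatorname{Hess}V(\theta_i)$ on $\theta_i^\perp$.

The kernel of the Hessian is therefore the tangent space of $\cM$. Taylor's theorem and \eqref{eq:surrogate} give $|G|\asymp\delta$ on $\cK$ near $\cM$ for every pattern. For a stable pattern they also give $f-\ell\asymp\delta^2$.

(b) The gradient $\nabla\Psi$ vanishes only on the rays through the $\theta_i$. So for $w$ near $\cC$, a row outside all $k$ cones of aperture $\omega$ satisfies $|w^j|\le C|\nabla\Psi_w(w^j)|\le C|G(w)|$. Set these rows to zero and renormalize. The resulting point $w'$ has $|w'-w|+|G(w')|\le C|G(w)|$. It lies in $\cK$ and near $\cM$ for some pattern, so $\dist(w',\cC)\le C|G(w')|$. This proves the first bound. The second follows because $G$ is Lipschitz and vanishes on $\cC$.

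(c) At $w\in\cM$, the image of the normal space under $P_wA(w)$ is complementary to $T_w\cM$, since $A$ is positive definite. The tubular neighborhood theorem gives a smooth retraction $\Pi$ whose differential on $\cM$ annihilates this complement. By symmetry of $A$, the vector $P_wA\grad z_j$ is then tangent to $\cM$ at points of $\cM$. Now \eqref{eq:sa} and \eqref{eq:h} yield
\[
\E_t\Delta z_j=-\alpha_t\ip{e}{G(u_t)}+O(\alpha_t\delta^2+\alpha_t^2),
\]
where $e$ is a bounded tangent vector to $\cM$ at the point nearest to $u_t$. Its rows are $e_l\theta_{i(l)}$, and $\sum e_ls_l=0$ within each cluster.

For a row $s\theta+x$ of $w=u_t$, Taylor's theorem and homogeneity give
\begin{equation}\label{eq:cancel}
\ip{\nabla\Psi_w(s\theta+x)}{\theta}
=2s\Psi_w(\theta)+\ip{\nabla\Psi_w(\theta)}{x}+\frac{\nabla^3\Psi_w(\theta)[x,x,\theta]}{2s}+O\Bigl(\frac{|x|^3}{s^2}\Bigr).
\end{equation}
The first term cancels in $\ip eG$, because $\sum e_ls_l=0$. The second is $O(\delta^2)$, because $\nabla\Psi_w(\theta)=O(\delta)$. The third is zero, because $\nabla^2\Psi_w$ is constant along rays. This proves \eqref{eq:neutral}.
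\end{proof}

By (b), each class has a neighborhood containing no other stationary point. So there are countably many classes. The limit set of $u_t$ is connected, since the steps tend to zero, and it consists of stationary points. If it meets a class $\cC$, then $\dist(u_t,\cC)\to0$. We shrink $\cU$ so that the covariance bound of Lemma~\ref{lem:reduce} holds on it.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Throughout this subsection $0<a\le1/2$. The first lemma says that the noise can reach any point at distance $O(\sqrt{g_t})$.

\begin{lemma}\label{lem:steer}
For $L,\rho>0$ there is $q>0$ such that the following holds for large $t$, with $g=g_t$. Suppose $\dist(u_t,\cC)\le L\sqrt g$, and let $w'$ be a unit vector chosen at time $t$ with $|w'-u_t|\le L\sqrt g$. With conditional probability at least $q$, some $s\in[t,2t]$ has $|u_s-w'|\le\rho\sqrt g$.
\end{lemma}

\begin{proof}
Let $X_s=(u_s-w')/\sqrt g$. While $\rho<|X_s|<L+1$ and $s\le2t$, we have $|G|\le C\sqrt g$, and $X_s$ is tangent to the sphere up to $O(\sqrt g)$. Thus
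\[
|\Delta X|\le C\sqrt g,\qquad|\E_s\Delta X|\le Cg,\qquad\E_s\ip{X}{\Delta X}^2\ge c\rho^2g.
\]
For $\psi=e^{-B|X|^2}$ with $B$ large, Taylor's theorem gives
\[
\E_s\Delta\psi\ge g\psi\,(cB^2\rho^2-CB)-C_Bg^{3/2}\ge c_Bg.
\]
Since $\psi\le1$, the process remains in the annulus until time $2t$ with probability $O(1/(gt))=o(1)$. By optional stopping, it exits through the inner boundary with probability at least $e^{-BL^2}-e^{-B(L+1)^2}-o(1)$.
\end{proof}

The second lemma follows the diffusion among duplicates until one neuron is that small.

\begin{lemma}\label{lem:recycle}
Fix a stable pattern that has a cluster with at least two rows, and fix $L>0$. There is $q>0$ such that the following holds for all large $K$ and then all large $t$, with $g=g_t$. Suppose $\dist(u_t,\cM)\le L\sqrt g$ and all $s_j\ge2K\sqrt g$. With conditional probability at least $q$, there is a time in $[t,2t]$ at which $\dist(u,\cC)\le2K\sqrt g$ and some row has norm at most $2K\sqrt g$.
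\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $K$. Let $J$ be the set of rows in clusters of size at least two, and put
\[
Y=\frac{f-\ell}{g},\qquad Z_j=\frac{z_j}{\sqrt g},\qquad Z=\min_{j\in J}Z_j\le g^{-1/2}.
\]
Initially $Y\le C$ and $Z>K$. Let $\tau$ be the first time at which $Z\le K$, or $Y\ge Z^{7/4}$, or $\lfloor g^{-2}\rfloor$ steps have elapsed. Because $a\le1/2$, we have $\tau\le2t$. So $\alpha\asymp g$ up to time $\tau$.

Before $\tau$, Lemma~\ref{lem:geometry}(a) gives $\delta\le C\sqrt{gY}\le CK^{-1/8}\sqrt g\,Z$. Hence $s_j\asymp z_j$ and $|x_j|\le\omega s_j/2$ for all $j$. Steps have size $O(g)$, so by induction the process stays in $\cK$ and near $\cM$ through time $\tau$.

\emph{One-step bounds.} Before $\tau$, \eqref{eq:descent} and \eqref{eq:neutral} give
\begin{gather*}
\E_s\Delta Y\le g(C-cY),\qquad |\Delta Y|\le C\sqrt{g(1+Y)},\qquad|\Delta Z_j|\le C\sqrt g,\\
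|\E_s\Delta Z_j|\le Cgb,\qquad\text{where}\quad b=\sqrt g\,(1+Y)+Y^{3/2}Z^{-2}.
\end{gather*}
In particular, $\E_s\Delta(Y^2)\le g(C-cY^2)$. An index $j$ attaining the minimum $Z$ has $z_j^2\le\pi_{i(j)}/2$. For this index $|\grad z_j|\ge c$, and so $\E_s(\Delta Z_j)^2\ge cg$.

\emph{A Lyapunov function.} Define
\[
\mathcal V=\sum_{j\in J}\bigl(Y^2Z_j^{-3}-Z_j^{-1/2}\bigr),\qquad\Theta=Z^{-5/2}+Y^2Z^{-3}.
\]
Concavity of $x\mapsto-x^{-1/2}$ and the product rule give
\begin{align*}
\E_s\Delta\sum_j(-Z_j^{-1/2})&\le g\bigl(-cZ^{-5/2}+CbZ^{-3/2}\bigr),\\
\E_s\Delta\sum_jY^2Z_j^{-3}&\le g\bigl(-cY^2Z^{-3}+CZ^{-3}+CY^2(bZ^{-4}+Z^{-5})+C(1+Y)^{3/2}Z^{-4}\bigr).
\end{align*}
From $Y\le Z^{7/4}$ and $\sqrt g\le1/Z$ we get $b/Z\le CZ^{-1/4}$. So the positive terms in the second line total at most $CgK^{-1/4}\Theta$. In the first line, $\Theta\ge(1+Y^2)Z^{-3}$ gives $bZ^{-3/2}\le\sqrt{2g\Theta}+K^{-1/2}\Theta$. For large $K$, Young's inequality yields
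\[
\E_s\Delta\mathcal V\le-cg\Theta+Cg^2.
\]
There are at most $g^{-2}$ steps, $\mathcal V_t\le C$, and $\mathcal V\ge Y^2Z^{-3}-m$. Therefore
\begin{equation}\label{eq:occupation}
\E_t\bigl[Y_\tau^2Z_\tau^{-3}\bigr]+\E_t\sum_{t\le s<\tau}g\Theta_s\le C.
\end{equation}
By Markov's inequality, the event $\{Y_\tau\ge Z_\tau^{7/4},\ Z_\tau>K\}$ has probability at most $CK^{-1/2}$.

\emph{The process stops early with probability bounded below.} Let rows $1$ and $2$ share a cluster, and put $\chi=z_1-z_2-\Lambda(f-\ell)$. The singular part of the drift of $z_j$ is controlled by
\[
g^{3/2}Y^{3/2}Z^{-2}\le g^{3/2}\Theta^{3/4}Z^{1/4}\le g^{1/8}(g\Theta)^{3/4}(g^2)^{1/4}\le g^{1/8}(g\Theta+g^2).
\]
The remaining drift is at most $Cg^2(1+Y)$. For a large constant $\Lambda$, the drift of $-\Lambda f$ absorbs the term $Cg^2Y$. Hence
\[
\E_s\Delta\chi\ge-Cg^2-Cg^{1/8}\,g\Theta.
\]
Let $\mathcal N$ be the martingale part of $\chi$, started from $0$ at time $t$. Since $\chi$ is bounded, \eqref{eq:occupation} gives a constant $C_1$, independent of $K$, with
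\begin{equation}\label{eq:upperN}
\Prob_t(\mathcal N_\tau>C_1)\le Cg^{1/8}.
\end{equation}

On the part of $\cM$ where all $s_j\ge0$, the gradient of $s_1-s_2$ along $\cM$ has norm at least one. So $|\grad\chi|\ge1/2$ before $\tau$, for large $K$. The increments of $\mathcal N$ are therefore bounded by $Cg$ and have conditional variance at least $cg^2$.

Continue $\mathcal N$ after $\tau$ with independent fair steps $\pm g$, and let $\mathcal N^*$ be its value after $\lfloor g^{-2}\rfloor$ steps. For fixed $B$ and small $g$,
\[
\E_te^{B\mathcal N^*}\ge e^{cB^2},\qquad\E_te^{2B\mathcal N^*}\le e^{CB^2}.
\]
With $B$ large, the Paley--Zygmund inequality gives $\Prob_t(\mathcal N^*>C_1)\ge2q$ for some $q>0$ independent of $K$. By \eqref{eq:upperN}, $\tau$ precedes the time limit with probability at least $2q-Cg^{1/8}$. Consequently
\[
\Prob_t(Z_\tau\le K)\ge2q-Cg^{1/8}-CK^{-1/2}\ge q.
\]
On this event, $\delta\le CK^{7/8}\sqrt g$ and some $z_j\le K\sqrt g$ at time $\tau$. This gives the conclusion.
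\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a class $\cC$ with value $\ell>f^*$ and a time $T$. By Lemma~\ref{lem:stationary} and the countability of classes, it suffices to show that
\[
\cE=\{u_t\in\cU\text{ for all }t\ge T,\ \text{and }f(u_t)\to\ell\}
\]
has probability zero. We show that $\Prob_t(\cE)\le1-q$ at every large quiet time, for a fixed $q>0$. This is enough, because quiet times recur and $\Prob_t(\cE)\to1$ on $\cE$ by L\'evy's zero--one law. Write $g=g_t$.

\emph{Step 1: a small deficit persists.} We claim that for a large constant $K_1$, the inequality $f(u_t)\le\ell-K_1g$ implies $\Prob_t(\cE)\le1/2$. Let $X_s=\ell-f(u_s)$ for $s\ge t$. While $u_s\in\cU$ and $X_s\ge K_1g/2$, Lemma~\ref{lem:geometry}(b) gives $|G|^2\ge cK_1g$. Also $\alpha_s\le Cg$ and $|\Delta X|\le X/2$. Hence
\[
\E_s\Delta\frac1X\le-\frac{c\alpha_s|G|^2-C\alpha_s^2}{X^2}+\frac{C\alpha_s^2(|G|^2+\alpha_s^2)}{X^3}\le0.
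\]
By the maximal inequality, $X$ falls below $K_1g/2$ before $u$ leaves $\cU$ with probability at most $1/2$. On $\cE$ it must do so, which proves the claim.

\emph{Step 2: a nearby deficit can be reached.} Fix $L$. Suppose $\dist(u_t,\cC)\le L\sqrt g$, and some $w'$ within $L\sqrt g$ of $u_t$ has $f(w')\le\ell-2K_1g$. Near $w'$ we have $|G|=O(\sqrt g)$. So $f\le\ell-K_1g$ on a ball of radius $\rho\sqrt g$ around $w'$, with $\rho$ depending on $L$. Lemma~\ref{lem:steer} and Step 1 give $\Prob_t(\cE)\le1-q(L)$.

\emph{Step 3: a small neuron creates a nearby deficit.} Fix $L$. Suppose $\dist(u_t,\cC)\le L\sqrt g$ and $|u_t^j|\le L\sqrt g$. At the nearest point of $\cC$, row $j$ has norm $O(\sqrt g)$. If it is nonzero, another row with the same direction has norm at least $c$, and we move the mass of row $j$ to that row. We obtain a point of $\cC$ within $O(\sqrt g)$ of $u_t$ whose $j$th row is zero.

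Since $\ell>f^*$, some $\theta$ has $V(\theta)<\lambda$. Set row $j$ to $B\sqrt g\,\theta$ and renormalize. The loss becomes
\begin{equation}\label{eq:newfeature}
\ell+B^2g\,(V(\theta)-\lambda)+O(B^4g^2).
\end{equation}
For a large constant $B$, Step 2 applies.

\emph{Step 4: quiet times.} Let $t\ge T$ be large and quiet. If $u_t\notin\cU$, then $\Prob_t(\cE)=0$. Otherwise $u_t$ is within $C\sqrt g$ of a point $w^\circ\in\cC$. Let $K$ be a large constant. If $w^\circ$ has a row of norm at most $3K\sqrt g$, use Step 3. If it does not, $w^\circ$ determines a pattern.

Suppose the pattern is unstable. Move from $w^\circ$ by $B\sqrt g$ along a negative eigenvector of the Hessian of $\tilde f$. If $K$ is large compared with $B$, the new point lies in $\cK$. By \eqref{eq:surrogate}, its loss is at most $\ell-cB^2g+CB^3g/K+o(g)$. Choose $B$ large, then $K$ large, and use Step 2.

Suppose the pattern is stable. By \eqref{eq:kn} and $m\ge n+1$, some cluster has at least two rows. Lemma~\ref{lem:recycle} gives, with probability bounded below, a stopping time $s\le2t$ at which the hypotheses of Step 3 hold with $L=4K$.

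In every case $\Prob_t(\cE)\le1-q$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

\begin{proof}
Let $w^\circ$ be a local minimum with value $\ell>f^*$. By \eqref{eq:newfeature}, it has no zero row. By \eqref{eq:surrogate}, $f$ and $\tilde f$ have the same Hessian at $w^\circ$, so its pattern is stable. Choose a small ball $\mathcal B$ around $w^\circ$ whose double lies in $\cK\cap\cU$ and has all $s_j\ge c$.

\emph{Trapping.} Suppose $|u_T-w^\circ|\le\rho$. Stop the process when it leaves $\mathcal B$, and put $\epsilon=\rho^2+\sum_{t\ge T}g_t^2$. Since $a>1/2$, we can make $\epsilon$ arbitrarily small. Summing \eqref{eq:descent} and using $f-\ell\asymp|G|^2\asymp\delta^2$ gives, for the stopped process and all $t\ge T$,
\[
\E_T\,\delta_t^2+\E_T\sum_{T\le s<t}\alpha_s\delta_s^2\le C\epsilon,
\]
where the sum ends at the stopping time. By \eqref{eq:neutral}, the expected total drift of each $z_j$ is at most $C\epsilon$. Its martingale part has variance at most $C\epsilon$. Since $|u-w^\circ|\le C\delta+|\Pi(u)-w^\circ|$, we get $\E_T|u_t-w^\circ|\le C\sqrt\epsilon$ uniformly in $t$.

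For small $\epsilon$, the process therefore stays in $\mathcal B$ forever with probability at least $1/2$. On that event its limit points are stationary points of $\cU$, so $f(u_t)\to\ell$.

\emph{Reaching the trap.} Here we use the original time index and the buffer $M_t$ of Lemma~\ref{lem:reduce}. The noise is strong, so by compactness $G(w)+S(w)\varepsilon$ has density at least $c$ on a centered ball of radius $2\rho_0$, for all $w$. For large $t$ we have $\beta r_{t+1}/r_t\le(1+\beta)/2$. So $|M_t|\le\rho_0$ at some large time with positive probability.

Whenever $|M_t|\le\rho_0$, the matrix $M_t'$ has conditional density at least $c$ on the ball of radius $\rho_0$. Let $e_t$ be a unit tangent vector at $w_t$ pointing along a shortest arc to $w^\circ$. The nuclear norm of $e_t$ is at least one. So with conditional probability at least $c$, both $|M_{t+1}|\le\rho_0$ and $\ip{O_t}{e_t}\le-1/2$.

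For large $t$, such a step reduces the distance to $w^\circ$ by $\gamma_t/4$, unless that distance is already below $\rho/4$. Since $a\le1$, the deterministic lower bounds on $\gamma_t$ have a divergent sum. Thus $|u_T-w^\circ|\le\rho$ has positive probability for every large $T$.
\end{proof}

\subsection{Suboptimal local minima at every width}

Take $n=1$ and $R(y)=\log(1+e^{-y})$. Let $\phi$ be a Morse function on $S^{d-1}$ with distinct critical values and with a local maximum $\theta$ that is not global.

Every $V_w$ is a negative multiple of $\phi$. So at a stationary point, all nonzero rows point to a single critical point of $\phi$. It is nondegenerate for both $V_w$ and $R\circ\phi$, and no other critical point has the same value. Hence Assumption~\ref{as:generic} holds at every width.

Now let all $m$ rows of $w^\circ$ be positive multiples of $\theta$. Near $w^\circ$, the output $y(w)$ is a convex combination of values of $\phi$ near $\theta$, so $y(w)\le\phi(\theta)$. Thus $w^\circ$ is a local minimum with value $R(\phi(\theta))>f^*$. This proves the last sentence of Theorem~\ref{thm:main}.

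\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
All stationary points now have $\nu\ne0$. By Theorem~\ref{thm:main}(i), $u_t$ approaches one of countably many classes $\cC$ with value $f^*$. Fix such a class and put $X_t=f(u_t)-f^*\ge0$. By Lemma~\ref{lem:reduce}, it suffices to prove both statements for $X_t$.

\emph{Upper bound.} Fix $t$ and let $g=g_t$. Suppose $t/2\le s<t$ and $u_s\in\cU$. For small $\kappa$, Hoeffding's lemma and Lemma~\ref{lem:geometry}(b) give
\[
\E_se^{\kappa\Delta X/g}\le\exp\bigl(-(c\kappa-C\kappa^2)|G|^2+Cg\bigr)\le\exp(-c\kappa X_s+Cg).
\]
Consider separately the cases where $X_s/g$ is above and below a large constant. In both,
\[
\E_se^{\kappa X_{s+1}/g}\le e^{-g}e^{\kappa X_s/g}+Cg.
\]
Take $\kappa\max X\le1/3$ and recall that $gt\ge1/g$. Iterating gives
\[
\E\bigl[e^{\kappa X_t/g};\ u_s\in\cU\text{ for }t/2\le s<t\bigr]\le e^{-g\lfloor t/2\rfloor+1/(3g)}+C\le C.
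\]
By Markov's inequality and Borel--Cantelli, $X_t\le2\kappa^{-1}g_t\log t$ eventually, almost surely on the event that $u_t$ approaches $\cC$.

\emph{Lower bound.} Each $\theta_i$ is a nondegenerate global minimum of $V$. By convexity, $f(w)-f^*\ge\sum_j\Psi(w^j)$. At a quiet time with $u_t\in\cU$, take the nearest point of $\cC$ and rotate its largest row by the angle $B\sqrt{g_t}$. The resulting point has excess loss at least $cB^2g_t$.

By Lemma~\ref{lem:steer}, with conditional probability at least $q(B)>0$, some $s\in[t,2t]$ has $X_s\ge cB^2g_s/2$. By L\'evy's zero--one law, this happens infinitely often, almost surely on the event that $u_t$ approaches $\cC$. Since $B$ is arbitrary, $\limsup X_t/g_t=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gs}}

\begin{proof}
Let $p=\min(m,d)$. As in \citet{glentis2026}, orthogonality gives $r_{t+1}^2=r_t^2+\eta^2|\widetilde O_t|^2$. Hence $r_0^2\le r_t^2\le r_0^2+p\eta^2t$ and $|r_{t+1}-r_t|\le\eta\sqrt p$. It remains to prove a matching lower bound.

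These estimates already imply that the matrix $M_t'$ from Lemma~\ref{lem:reduce} is uniformly bounded. It also has a bounded conditional density. Under the uniform law on a centered ball, $\Orth$ is Haar distributed on the matrices with $p$ unit singular values. The conditional law of $O_t$ is therefore at most a constant times this Haar law, which has no atoms.

The event $|\widetilde O_t|\le\rho$ places $O_t$ within $2\rho$ of $\pm\sqrt p\,w_t$. For a small fixed $\rho$, its conditional probability is at most $1/2$. So $\E_t|\widetilde O_t|^2\ge\rho^2/2$. The strong law for bounded martingale differences gives $\liminf r_t^2/t\ge\eta^2\rho^2/2$ almost surely.

Thus \eqref{eq:growth} holds with $a=1/2$. The remaining claims follow from Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:rate}.
\end{proof}

\end{document}
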